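# The relational matrix field theory without truncation: a planar mass gap below four dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relational background field method of Lahoche and Ousmane Samary turns the quartic Hermitian matrix model into a non-local field theory of infrared dimension three. At leading order of the derivative expansion, with the anomalous dimension $\eta$ set to zero, they find a Wilson–Fisher fixed point with exponent $\theta=1/2$. We determine the infrared behavior of the propagator with no truncation. The results concern every large-$N$ limit point of the quartic model, at any positive coupling and any real bare mass. The spectral density of the background is assumed bounded, positive on one interval, Hölder continuous near its lower edge, and of order $p^{d/2-1}$ there. For $2<d<4$ the propagator is analytic at zero momentum, with a finite and non-zero wave function renormalization, so that $\eta=0$. The renormalized mass, however, stays away from zero on compact sets of couplings. The exponent $\theta=1/2$ therefore belongs to the truncated flow and not to the planar quartic theory. For $d>4$, at weak coupling and sufficiently negative mass, the propagator is unbounded, so the threshold four cannot be raised.

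**Highlights.** The Ward identities fix the phase of a Cauchy transform of the planar propagator. Together with the symmetry of the propagator in its two momenta, this gives a Harnack inequality, valid also when the action is not convex.

## 1. Introduction, motivation and earlier work

**General background.** The spectrum of a large random matrix is almost deterministic. It can therefore provide a scale for a second matrix coupled to it, as the spectrum of the Laplacian does for an ordinary field. Lahoche and Ousmane Samary [1] built a renormalization group on this observation. A partial Hubbard–Stratonovich transformation of the quartic model produces an intermediate field $\sigma$. Once $\sigma$ is frozen and diagonalized, the remaining Hermitian matrix has the law

$$\frac1{Z_N}\exp\Big[-N\operatorname{Tr}\Big(\frac m2M^2+P_NM^2+\frac u4M^4\Big)\Big]dM,\qquad P_N=\operatorname{diag}(p_1,\dots,p_N).\tag{1}$$

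The momenta $p_i$ have a limiting density $\rho$ on $[0,\Lambda]$, and the free propagator is $1/(m+p_i+p_j)$. If $\rho(p)\asymp p^{d/2-1}$ near $0$, the infrared (IR) power counting is that of dimension $d$. A square-root edge gives $d=3$.

**The truncated flow and the open issue.** For $d=3$, an approximate treatment of the Ward identities leads in [1] to $\eta=0$. The vertex expansion, at leading order in the momenta, is then resummed into

$$k\partial_kq=-q+\frac y2\,\partial_yq-\frac{2c\,\partial_yq}{(2+q)^2}.\tag{2}$$

The main result of [1] is that (2) has a fixed point with relevant exponent $\theta=1/2$.

Equation (2) makes a definite prediction for (1). The inverse function of $y\mapsto Q=kq(y/\sqrt k)$ obeys $\partial_ky=2ck^{3/2}(2k+Q)^{-2}$. Starting from $Q=m+uy$ at $k=\Lambda$, one finds that the renormalized mass solves

$$m_{\rm IR}=m+2cu\int_0^\Lambda\frac{k^{3/2}\,dk}{(2k+m_{\rm IR})^2}.$$

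It vanishes like $(m-m_c)^{1/\theta}=(m-m_c)^2$ at $m_c=-cu\sqrt\Lambda$.

We decide which of these conclusions hold without truncation. Theorem 3 proves $\eta=0$ for the exact planar propagator, for all $u>0$, all $m$ and all regular backgrounds with $2<d<4$. It also proves that $m_{\rm IR}$ tends to zero at no such point $(m,u)$. The computation of $\theta$ from (2) is not in question, but it does not describe the planar limit of (1).

The closest earlier works are the following.

1. Truncated flows for quenched matrix models were studied in [3]. For the vector model, [2] obtains a Wilson–Fisher point with the full spectrum $\theta_n=\frac12-n$.
2. The measure (1) is the quartic Kontsevich model. Its Ward identity was used in [4] to show that the beta function vanishes to all orders in dimension four. Grosse and Wulkenhaar [5] derived a closed equation for the planar propagator and expressed its solution through an angle function. That equation was solved in [6] for positive external matrices, that is, for $m>0$. The closed equation and the angle function used below are theirs. We prove them for the actual limit points of (1), including $m<0$, where the predicted critical point lies.
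3. For equidistant momenta ($d=2$), Prekrat and Tekel [7] computed the eigenvalue density of $M$ at all masses and found a third-order transition from one cut to two. Their method uses the equal spacing.
4. Limit points of non-convex matrix models are studied through their Schwinger–Dyson equations in [8], and we adopt this point of view. In free probability, the Ward identity is the defining relation of Voiculescu's liberation gradient [9].

To our knowledge, the Harnack inequality (5) and its consequences are new.

**Outline.** Section 2 defines the planar limit and states the theorem. Section 3 derives the exact consequences of the Ward identities. Section 4 proves the theorem and computes the IR parameters for the background of [1]. Section 5 lists the limitations. Appendix A treats the limit $N\to\infty$.

## 2. Background field and the planar limit

### 2.1 Planar states

Throughout, $\rho$ is a bounded probability density on $[0,\Lambda]$, positive almost everywhere. We write $\rho(I)=\int_I\rho$. We call $\rho$ *regular* if it is also Hölder continuous near $0$, with $\rho(0)=0$. We assume that $\|P_N\|\le\Lambda+1$ and that the empirical law of the $p_i$ converges to $\rho$.

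**Definition 1.** A *planar state* with couplings $(m,u)$ is a pair of self-adjoint elements $P,M$ of a von Neumann algebra with a faithful normal tracial state $\tau$, such that:

- $P$ has law $\rho$, and the law $\mu$ of $M$ is symmetric;
- for every word $Q$ in $P$ and $M$,

$$\tau(Q\xi)=\sum_{Q=Q_1MQ_2}\tau(Q_1)\tau(Q_2),\qquad \xi:=mM+PM+MP+uM^3.\tag{3}$$

The next statement, proved in Appendix A, shows that this covers every large-$N$ limit of (1).

**Proposition 2.** *Let $(m_N,u_N)$ stay in a compact subset of $\mathbb R\times(0,\infty)$. There are a constant $K$, depending only on this set and on $\Lambda$, and events $\Omega_N$ of probability tending to $1$, with the following property. If $M_N\in\Omega_N$, every subsequence of $(P_N,M_N)$ has a further subsequence converging in moments to a planar state, with the limiting couplings and with $\|M\|\le K$. Moreover, every moment of $\|M\|$ under (1) is bounded in $N$.*

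The two-point function of a planar state is the positive symmetric measure $\gamma$ on $[0,\Lambda]^2$ defined by

$$\tau\big(h_1(P)Mh_2(P)M\big)=\int h_1(a)h_2(b)\,\gamma(da,db).\tag{4}$$

The *propagator* $G(a,b)=G(b,a)$ is the density of its absolutely continuous part with respect to $\rho\otimes\rho$. It corresponds to $N|M_{ij}|^2$ averaged over $p_i\approx a$, $p_j\approx b$. We call the state *massive* if $\gamma\le C\rho\otimes\rho$ on a neighborhood of $(0,0)$, for some $C$.

### 2.2 The infrared limit

**Theorem 3.** *Consider a planar state with $u>0$, $m\in\mathbb R$ and $\|M\|\le K$.*

*(i) Suppose that $1/\rho\in L^r(0,\delta)$ for some $r>1$ and $\delta\in(0,\Lambda]$. Then the state is massive. On $[0,\delta/2]^2$ one has $\gamma=G\,\rho\otimes\rho$ and*

$$\boxed{\operatorname{ess\,sup}G\le\mathsf H\,\operatorname{ess\,inf}G\le\frac{\mathsf HK^2}{\rho([0,\delta/2])},}\tag{5}$$

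*where, with $C_r$ depending only on $r$,*

$$\mathsf H=\Big(1+\frac{2uK^2}\delta\Big)^2\exp\Big[C_r\Big(1+\frac{\delta^{1-1/r}\|1/\rho\|_{L^r(0,\delta)}}u\Big)\Big].$$

*(ii) Suppose that $\rho$ is regular and the state is massive. Then, near the origin, $G$ agrees almost everywhere with a function holomorphic at $(0,0)\in\mathbb C^2$, and*

$$\boxed{\frac1{G(a,b)}=m_{\rm IR}+Z_{\rm IR}(a+b)+O(a^2+b^2),\qquad m_{\rm IR},\,Z_{\rm IR}\in(0,\infty).}\tag{6}$$

*(iii) Suppose that $\rho$ is regular and that*

$$\kappa:=u\int\frac{\rho(p)}{p^2}dp<1,\qquad m\le-\frac{2-\kappa}{1-\kappa}\,u\int\frac{\rho(p)}pdp.$$

*Then the state is not massive.*

For $\rho\asymp p^{d/2-1}$, the hypothesis of (i) holds exactly when $d<4$, and $\kappa$ is finite exactly when $d>4$. Expansion (6) is what we mean by $\eta=0$.

**Corollary 4.** *Let $\rho$ be regular, with $\rho\asymp p^{d/2-1}$ on $(0,\delta)$ and $2<d<4$. Let the couplings range over a compact subset of $\mathbb R\times(0,\infty)$. There is a constant $C$ such that every limit in Proposition 2 satisfies (6) with $m_{\rm IR}\ge1/C$. For all intervals $I,J\subset[0,\delta/2]$, even if the couplings are tuned with $N$,*

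$$\limsup_{N\to\infty}\frac1N\sum_{p_i\in I,\ p_j\in J}\mathbb E|M_{ij}|^2\le C\rho(I)\rho(J).$$

*Proof.* The bound (5) is uniform on the compact set, which gives the first assertion. Along any convergent subsequence with $M_N\in\Omega_N$, the normalized sum without the expectation tends to $\gamma(I\times J)$, because the marginals of $\gamma$ have no atoms. The complement of $\Omega_N$ is negligible by the moment bound on $\|M\|$. ∎

## 3. Ward identities

In this section we fix a planar state with $u>0$ and derive a closed equation for $\gamma$. Factorization properties that hold automatically in perturbation theory have to be proved here.

### 3.1 The identity and two factorization properties

Put $X=M^2$. We write $h$ for $h(P)$, and $\langle T\rangle$ for the conditional expectation of $T$ onto the functions of $P$. Thus $\tau(hT)=\int h\langle T\rangle\rho$. Let

$$f:=\langle X\rangle,\qquad0\le f\le K^2.$$

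By normality of $\tau$, equation (3) remains true when the powers of $P$ in $Q$ are replaced by bounded Borel functions of $P$. Apply it to $QM$ and to $MQ$, and subtract. We have $[M,\xi]=[X,P]$, and the sum telescopes along each block $M^n$ of $Q=h_0M^{n_1}h_1\cdots M^{n_l}h_l$. This gives the Ward identity

$$\boxed{\tau(Q[X,P])=\sum_{\text{blocks }Q=Q'M^nQ''}\Big(\tau(Q')\tau(M^nQ'')-\tau(Q'M^n)\tau(Q'')\Big).}\tag{7}$$

Left and right multiplication by $P$ are commuting self-adjoint operators on $L^2(\tau)$. Their joint spectral measure provides finite complex measures $\nu_{T,T'}$ with

$$\tau(h_1Th_2T')=\int h_1(a)h_2(c)\,\nu_{T,T'}(da,dc).$$

In particular, $\tau(h_1Th_2[X,P])=\int(a-c)h_1(a)h_2(c)\,d\nu_{T,X}$.

Along the dyadic partitions of $[0,\Lambda]$, the sums $\sum_I1_IT1_I$ converge in $L^2(\tau)$ to the projection $T^\circ$ of $T$ onto the spectral subspace $\{a=c\}$, and $\|T^\circ\|\le\|T\|$. Hence

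$$\int_{\{a=c\}}h(a)\,d\nu_{T,T'}=\tau(hTT'^\circ)=\tau(hT^\circ T'^\circ).\tag{8}$$

**Lemma 5.** *Let $\lambda$ be a finite positive measure on $\mathbb R$ and $g$ a bounded Borel function. The following holds for $\lambda$-almost every $x$. If $\alpha,\alpha'\in\mathbb C$ and, with the convention $0/0=0$,*

$$\int\frac{|\alpha-\alpha'g(x')|}{|x-x'|}\lambda(dx')<\infty,$$

*then $\alpha=\alpha'g(x)$.*

*Proof.* Let $I_t=[x-t,x+t]$. By the differentiation theorem for measures, $\lambda$-almost every $x$ is a Lebesgue point of $g$ and satisfies $\liminf_{t\to0}\lambda(I_t)/t>0$. Finiteness of the integral gives $t^{-1}\int_{I_t}|\alpha-\alpha'g|\,d\lambda\to0$. So the $\lambda$-average of $|\alpha-\alpha'g|$ over $I_t$ tends to $0$. ∎

**Proposition 6.** *One has $\langle M\rangle=0$ and $X^\circ=f(P)$.*

*Proof.* Fix $h$, and let $\hat h(M)$ be the conditional expectation of $h(P)$ onto the functions of $M$. For polynomials $g_1,g_2$ in $M$, identity (7) reads

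$$\tau(g_1hg_2[X,P])=\tau(g_1h)\tau(g_2)-\tau(g_1)\tau(hg_2).$$

As above, there is a finite measure $\tilde\nu$ with $\tau(g_1hg_2P)=\int g_1(x)g_2(x')\,d\tilde\nu$. The identity becomes

$$(x'^2-x^2)\,\tilde\nu=\big(\hat h(x)-\hat h(x')\big)\,\mu\otimes\mu.$$

Since $|x'^2-x^2|\le2K|x+x'|$, the function $|\hat h(x)-\hat h(x')|/|x+x'|$ is $\mu\otimes\mu$-integrable. Because $\mu$ is symmetric, Lemma 5 applies at the point $-x$ for $\mu$-almost every $x$. It shows that $\hat h$ is even. Thus $\tau(hM)=\int x\hat h\,d\mu=0$.

Next apply (7) to $Q=h_1X1_IX1_Ih_2$ and sum over a dyadic partition. The second block contributes

$$\sum_I\big[\tau(h_1X1_I)\tau(X1_Ih_2)-\tau(h_1X1_IX)\tau(1_Ih_2)\big]=O\Big(\sum_I\rho(I)^2\Big),$$

which tends to $0$. In the limit,

$$\tau(h_1XX^\circ h_2[X,P])=\tau(h_1)\tau(XX^\circ h_2)-\tau(h_1X)\tau(Xh_2).$$

With $f_2:=\langle(X^\circ)^2\rangle$, and by (8), this says

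$$(a-c)\,\nu_{XX^\circ,X}=\big(f_2(c)-f(c)f(a)\big)\,\rho\otimes\rho.$$

Lemma 5 at the point $c$ gives $f_2=f^2$. Therefore $\|X^\circ-f(P)\|_2^2=\int(f_2-f^2)\rho=0$. ∎

### 3.2 The closed equation and its phase

The marginals of $\gamma$ equal $f\rho$. Disintegrate $\gamma(da,db)=\gamma_b(da)\rho(b)\,db$, so that $\gamma_b$ has mass $f(b)$. Write $\mathcal C[\lambda](z)=\int\lambda(dk)/(k-z)$ for the Cauchy transform, and define

$$s:=\mathcal C[\rho],\qquad\Psi_b:=1+u\,\mathcal C[\gamma_b],\qquad w(a):=m+a+uf(a)+us(a+i0).$$

Then $w\in L^2(0,\Lambda)$ and $\operatorname{Im}w=\pi u\rho$. For a bounded Borel function $\phi$, put $y_\phi(a):=\langle M\phi M\rangle(a)=\int\phi\,d\gamma_a$.

**Proposition 7.** *The function $f$ has a non-increasing version. For each $\phi$ and almost every $a\in(0,\Lambda)$,*

$$\tau(\phi)+u\,\mathcal C[y_\phi\rho](a+i0)=w(a)\,y_\phi(a)+y_{p\phi}(a),\tag{9}$$

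*where $p\phi$ denotes $p\mapsto p\,\phi(p)$.*

*Proof.* Let $Y=M\phi M$ and $y=y_\phi$. Apply (7) to $h_1Yh_2$. The terms with a single $M$ in a trace vanish by Proposition 6. What remains is

$$(a-c)\,\nu_{Y,X}=\big(y(c)-y(a)\big)\,\rho\otimes\rho.$$

For $\phi=1$ the measure $\nu_{X,X}$ is positive, so $f$ is non-increasing.

This identity determines $\nu_{Y,X}$ off the diagonal. Its diagonal part is given by (8) and $X^\circ=f(P)$. Taking the first marginal,

$$\langle YX\rangle(a)=f(a)y(a)+\int\frac{y(a)-y(c)}{c-a}\rho(c)\,dc.$$

The integral converges absolutely for almost every $a$. By dominated convergence it equals $y(a)s(a+i0)-\mathcal C[y\rho](a+i0)$. Finally, (3) with $Q=hM\phi$ gives $(m+a)y+y_{p\phi}+u\langle YX\rangle=\tau(\phi)$, which is (9). ∎

We use the exponential representation of Herglotz functions [10]. If $\lambda$ is a finite positive measure on $[0,\Lambda]$, then $\Psi=1+\mathcal C[\lambda]$ has finite non-zero boundary values almost everywhere. Its phase $\vartheta(k)=\arg\Psi(k+i0)\in[0,\pi]$ satisfies

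$$\Psi=\exp\big(\pi^{-1}\mathcal C[\vartheta]\big),\qquad\int\vartheta=\pi\lambda(\mathbb R).\tag{10}$$

The function $\Psi$ is positive on $(-\infty,0)$ and non-decreasing on $(\Lambda,\infty)$. Outside $[0,\Lambda]$ we therefore have $\vartheta=\pi1_{(\Lambda,\Lambda')}$ for some $\Lambda'\ge\Lambda$. Let $\vartheta_b$ be the phase of $\Psi_b$.

**Proposition 8.** *For $b$ outside a null set, and for almost every $a\in(0,\Lambda)$,*

$$\boxed{\vartheta_b(a)=\arg\big(b+w(a)\big),\qquad\Psi_b(a+i0)=G(a,b)\,\big(b+w(a)\big).}\tag{11}$$

*For each $z<0$, the map $b\mapsto\Psi_b(z)$ is non-increasing outside this null set.*

*Proof.* Take $\phi=1_J/\rho(J)$ for a dyadic interval $J$. Then $y_\phi\ge0$ and $y_{p\phi}(a)=b_J(a)y_\phi(a)$, with $b_J(a)\in\bar J$. The left side of (9) is the boundary value of $\Psi_J:=\int\Psi_b\,\phi(b)\rho(b)\,db$. So the phase of $\Psi_J$ on $(0,\Lambda)$ is $\arg(b_J(a)+w(a))$.

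Let $J$ shrink to $b$. Since $\operatorname{Im}w>0$, these phases converge almost everywhere to $\arg(b+w)$. For almost every $b$, martingale convergence at countably many points $z$ and Vitali's theorem give $\Psi_J\to\Psi_b$ locally uniformly in the upper half-plane. By (10), the phases then converge weakly to $\vartheta_b$. This proves the first formula. The second follows from it, because $\operatorname{Im}\Psi_b(a+i0)=\pi u\rho(a)G(a,b)$.

Now let $b<b'$ and $g=\vartheta_b-\vartheta_{b'}$. Then $g\ge0$ on $(0,\Lambda)$, $g$ has constant sign on $(\Lambda,\infty)$, and $\int g=\pi u(f(b)-f(b'))\ge0$. If that sign is positive, $\mathcal C[g](z)\ge0$ for $z<0$. Otherwise $g(k)/(k-z)\ge g(k)/(\Lambda-z)$ for all $k>0$, and again $\mathcal C[g](z)\ge0$. Formula (10) gives the monotonicity. ∎

From now on $b$ avoids this null set.

## 4. The deep IR limit

By (11), the dependence of $\log G$ on $b$ is controlled by $1/\operatorname{Im}w=1/(\pi u\rho)$. This quantity does not contain the mass. Symmetry gives the same control in $a$, and the two together bound $G$.

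### 4.1 Harnack inequality: proof of Theorem 3(i)

Let $W=(0,\delta/2)$, and let $\mathcal Hg(a)=\pi^{-1}\,\mathrm{p.v.}\!\int g(k)\,dk/(k-a)$ be the Hilbert transform. By (10) and (11), almost everywhere on $W^2$,

$$\log G(a,b)=B_b(a)+\chi_b(a),$$

where

$$B_b:=\mathcal H\big[1_{(0,\delta)}\arg(b+w)\big]-\log|b+w|,\qquad\chi_b(a):=\frac1\pi\int_\delta^\infty\frac{\vartheta_b(k)}{k-a}dk.$$

The function $B_b$ is integrable on $W$, since $|b+w|\ge\pi u\rho$ and $w\in L^2$. For real $b,b'$,

$$|\log(b+w)-\log(b'+w)|\le\frac{|b-b'|}{\pi u\rho}.$$

By the theorem of M. Riesz, $\mathcal H$ has a finite norm $c_r$ on $L^r(\mathbb R)$. Hence

$$\|B_b-B_{b'}\|_{L^r(W)}\le L|b-b'|,\qquad L:=\frac{1+c_r}{\pi u}\|1/\rho\|_{L^r(0,\delta)}.\tag{12}$$

For the second term we use $0\le\vartheta_b\le\pi$ and $\int\vartheta_b\le\pi uK^2$. For $a\in W$ they give

$$0\le\chi_b(a)\le\log\Big(1+\frac{2uK^2}\delta\Big),\qquad0\le\partial_a\chi_b(a)\le\frac2\delta.\tag{13}$$

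We have no estimate for the variation of $\chi_b(a)$ with $b$, so we remove this term symmetrically:

$$F(a,b):=\log G(a,b)-\chi_b(a)-\chi_a(b)=B_b(a)-\chi_a(b).$$

The first expression shows that $F$ is symmetric. The second, with (12), (13) and Hölder's inequality, shows that for any interval $I\subset W$ of length $t$,

$$\frac1t\int_I|F(a,b)-F(a,b')|\,da\le|b-b'|\Big(Lt^{-1/r}+\frac2\delta\Big).$$

By symmetry, the same bound holds with the two variables exchanged. Passing from $(a,b)$ to $(a',b')$ through $(a,b')$, we find that the mean oscillation of $F$ on any square $I\times J\subset W^2$ of side $t$ is at most

$$\Theta(t):=2\big(Lt^{1-1/r}+2t/\delta\big).$$

We finish with Morrey's dyadic argument. The averages of $F$ over such a square and over one of its four quarters differ by at most $4\Theta(t)$. By Lebesgue's differentiation theorem, $F$ differs almost everywhere from its average over $W^2$ by at most $4\sum_{n\ge1}\Theta(2^{-n}\delta)$. This series converges because $r>1$. Together with (13), it gives $\operatorname{ess\,sup}G\le\mathsf H\operatorname{ess\,inf}G$. The second inequality in (5) follows from $\int_WG(a,b)\rho(a)\,da\le f(b)\le K^2$.

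It remains to exclude a singular part of $\gamma$. By (11) and (5), $\Psi_b(\cdot+i0)\in L^2(W)$ for almost every $b\in W$. By (10), $\log|\Psi_b|$ is the Poisson integral of its boundary value $\mathcal H\vartheta_b\in L^2(\mathbb R)$. Let $\mathsf p_\varepsilon$ be the Poisson kernel and $I\subset W$ a compact interval. For $x\in I$ and $\varepsilon\le1$, the contribution of $\mathbb R\setminus W$ to this integral is bounded. Jensen's inequality then gives

$$|\Psi_b(x+i\varepsilon)|\le C_{b,I}\Big(1+\mathsf p_\varepsilon*\big(1_W|\Psi_b(\cdot+i0)|\big)(x)\Big).$$

So $\operatorname{Im}\Psi_b(\cdot+i\varepsilon)$ is bounded in $L^2(I)$, and $\gamma_b$ is absolutely continuous on $W$. The boundary of $W^2$ is $\gamma$-null, since the marginals have no atoms. ∎

**Remark.** For $\rho\asymp p^{d/2-1}$, the ratio in the exponent of $\mathsf H$ is of order $\delta^{2-d/2}/u$. This is the inverse of the dimensionless coupling at scale $\delta$. The bound agrees with the one-loop cancellation noted in [1], by which this coupling grows towards the IR with no term to stop it.

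### 4.2 Anomalous dimension: proof of Theorem 3(ii)

Since $\rho$ is regular, $s(a+i0)$ is continuous at $0$, with the real value $s(0)=\int\rho/p$. Since $f$ is monotone, $w(a)$ has a real limit $w_0$ as $a\downarrow0$.

We use the following fact twice. If $\lambda$ is a finite complex measure on $[0,\Lambda]$ with $|\lambda|\le C\rho$ near $0$, then

$$\lim_{t\downarrow0}\frac1t\int_0^t\mathcal C[\lambda](a+i0)\,da=\mathcal C[\lambda](0).\tag{14}$$

The part of $\lambda$ away from $0$ is harmless. The part near $0$ has density $kg(k)$, with $g\in L^{r'}$ for some $r'>1$. It contributes $a\,\mathcal C[g](a+i0)$ to the difference, and $\mathcal C[g](\cdot+i0)\in L^{r'}$. This proves (14).

**Step 1: $w_0>0$.** Let $\gamma\le C\rho\otimes\rho$ near the origin. For almost every small $b$, (14) and (11) give

$$1\le\Psi_b(0)\le C\max(b+w_0,0).$$

Hence $w_0\ge1/C$. By monotonicity in $b$, the number $\psi:=\sup_b\Psi_b(0)$ is finite. By monotonicity and Vitali's theorem, $\Psi_b$ converges as $b\downarrow0$, locally uniformly on $\mathbb C\setminus[0,\Lambda]$, to a function $\Psi_0$. It satisfies $\operatorname{Re}\Psi_0(z)\ge1$ for $\operatorname{Re}z<0$, and $\Psi_0(z)\uparrow\psi$ as $z\uparrow0$.

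**Step 2: a symmetric function of two variables.** For $z,\zeta\notin[0,\Lambda]$ set

$$D(z,\zeta):=m+z+\zeta+us(z)+us(\zeta)+u^2\int\frac{\gamma(da,db)}{(a-z)(b-\zeta)}.$$

This function is symmetric, and it can be written

$$D(z,\zeta)=m+z+\zeta+us(z)+u\int\frac{\Psi_b(z)\rho(b)}{b-\zeta}db.\tag{15}$$

Take $\phi(p)=1/(p-z)$ in (9). Then $uy_\phi(b)=\Psi_b(z)-1$ and $y_{p\phi}=f+zy_\phi$. For each $z$ and almost every $b$, we obtain

$$D(z,b+i0)=\big(z+w(b)\big)\Psi_b(z),\qquad D(z,b-i0)=\big(z+\overline{w(b)}\big)\Psi_b(z).\tag{16}$$

The second formula is the complex conjugate of the first at $\bar z$. The integral in (15) converges at $\zeta=0$, and (14) gives

$$D(z,0)=(z+w_0)\Psi_0(z).\tag{17}$$

As a function of $\zeta$, the integral in (15) belongs to the Hardy space $H^2$ of each half-plane. It is thus the Poisson integral of its boundary values. These are continuous at $0$ up to a null set: from the left by dominated convergence, and from the right by (16) and (17). Their bounds near $0$ and their $L^2$ norms are locally uniform in $z$. Consequently $D(z,\zeta)\to D(z,0)$ as $\zeta\to0$ outside $[0,\Lambda]$, locally uniformly in $z$.

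**Step 3: continuation of $w$.** Let $\mathbb D$ be a small disc centered at $0$, of radius less than $w_0/4$, and let $U=\mathbb D\setminus[0,\infty)$. By (17) and Rouché's theorem, for $\zeta\in U$ the function $D(\cdot,\zeta)$ has exactly one zero $-\omega(\zeta)$ in the disc $|z+w_0|<w_0/2$. The function $\omega$ is holomorphic on $U$, real on the negative axis, and tends to $w_0$ at $0$.

Apply (16) on a countable dense set of points $z$. The theorems of Vitali and Hurwitz then give $\omega(b+i0)=w(b)$ and $\omega(b-i0)=\overline{w(b)}$ for almost every positive $b\in\mathbb D$.

**Step 4: continuation of $G$.** On $U\times U$ define the symmetric holomorphic function

$$\mathcal G(z,\zeta):=\frac{D(z,\zeta)}{(z+\omega(\zeta))(\zeta+\omega(z))}.$$

Both factors of the denominator have modulus at least $w_0/4$. Fix $z\in U$. By (16), the boundary values on the two sides of the slit coincide:

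$$\mathcal G(z,b\pm i0)=\frac{\Psi_b(z)}{b+\omega(z)}.\tag{18}$$

They are attained in $L^2_{\rm loc}$, by the $H^2$ property. By Morera's theorem, $\mathcal G(z,\cdot)$ extends holomorphically to $\mathbb D$. By symmetry, so does $\mathcal G(\cdot,\zeta)$ for $\zeta\in U$.

We now use the cross theorem of Siciak and Zahariuta [11]. For a non-empty open set $U\subset\mathbb D$, a separately holomorphic function on $(U\times\mathbb D)\cup(\mathbb D\times U)$ extends holomorphically to $\{\mathsf h(z)+\mathsf h(\zeta)<1\}$. Here $\mathsf h$ is the regularized supremum of the subharmonic functions that are at most $1$ on $\mathbb D$ and at most $0$ on $U$. The slit has zero area, so the sub-mean inequality gives $\mathsf h=0$. Thus $\mathcal G$ is holomorphic on $\mathbb D^2$.

Letting $z\to a+i0$ in (18) and using (11), we get $\mathcal G=G$ for almost all small positive $a,b$.

**Step 5: signs.** For negative $z\in U$, the function $(b+\omega(z))\mathcal G(z,b)=\Psi_b(z)$ is at least $1$ and non-increasing in $b>0$. Letting $z\uparrow0$, the same holds for $(b+w_0)\mathcal G(0,b)$. Therefore

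$$m_{\rm IR}=\frac1{\mathcal G(0,0)}\in(0,w_0],\qquad Z_{\rm IR}=-\frac{\partial_b\mathcal G(0,0)}{\mathcal G(0,0)^2}\ge\frac{m_{\rm IR}}{w_0}>0.$$

This proves (6). ∎

### 4.3 Above four dimensions: proof of Theorem 3(iii)

Suppose that the state is massive, so that Section 4.2 applies. For $z<0$, the symmetry of $D$, together with (15) and (17), gives

$$(z+w_0)\Psi_0(z)=m+z+us(0)+u\int\frac{\Psi_b(0)\rho(b)}{b-z}db.$$

At $z=-w_0$ this yields

$$0<w_0=m+us(0)+u\int\frac{\Psi_b(0)\rho(b)}{b+w_0}db\le m+us(0)(1+\psi).\tag{19}$$

Subtracting the two equalities and dividing by $z+w_0$, we get

$$\Psi_0(z)=1+u\int\frac{\Psi_b(0)\rho(b)}{(b-z)(b+w_0)}db\le1+\kappa\psi.$$

Let $z\uparrow0$. Since $\psi$ is finite, $\psi\le1/(1-\kappa)$. Then (19) gives $m>-\frac{2-\kappa}{1-\kappa}us(0)$, contrary to the hypothesis. ∎

### 4.4 Example: the relational background

For the background of [1], the constants in (6) can be computed independently of Theorem 3. At large $N$ one has $\sigma=A-\beta M^2$, where $A$ is a standard semicircular element free from $M$ and $\beta>0$. We set $P=\beta(\sigma-x_-)$, where $x_-$ is the lower edge of $\sigma$, and define $G$ by (4).

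**Proposition 9.** *Let $M$ have a symmetric law $\mu$, with $M^2$ not scalar and $t_0=\|M\|$. Assume that $\int(t_0^2-t^2)^{-2}\mu(dt)>\beta^2$. Put $\Delta(t)=v-\beta t^2$, where $v>\beta t_0^2$ is fixed by $\int\Delta^{-2}d\mu=1$. Then (6) holds with*

$$\frac1{m_{\rm IR}}=\int\frac{t^2}{\Delta^4}d\mu,\qquad Z_{\rm IR}=\frac{m_{\rm IR}^2}\beta\operatorname{Cov}\Big(\frac{t^2}{\Delta^2},\frac1\Delta\Big).$$

*The covariance refers to the probability measure proportional to $\Delta^{-3}\mu$.*

*Proof.* Let $R_z=(z-\sigma)^{-1}$ and $\varpi(z)=z-\tau(R_z)$. Let $E$ be the conditional expectation onto the functions of $M$. We use the following results of Biane [12].

- One has $E[R_z]=(\varpi(z)+\beta M^2)^{-1}$.
- The function $\varpi$ extends continuously to $\mathbb R$, where $\pi^{-1}\operatorname{Im}\varpi$ is the density of $\sigma$.
- It inverts $\Phi(y)=y+\int\mu(dt)/(y+\beta t^2)$, and $\varpi(x_-)=-v$.

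The Schwinger–Dyson equation of $A$ gives the two-resolvent identity familiar for deformed Wigner matrices (see [13]):

$$(\varpi(z)+\beta M^2)\,E[R_zMR_{z'}]=\big(M+\tau(R_zMR_{z'})\big)E[R_{z'}].$$

Since $\mu$ is symmetric, $\tau(R_zM)=0$ for all $z$, so the trace on the right vanishes. Stieltjes inversion of $\tau(R_zMR_{z'}M)$ then gives, at eigenvalues $x,x'$ of $\sigma$ near $x_-$,

$$G=\int\frac{t^2\,\mu(dt)}{|\varpi(x)+\beta t^2|^2\,|\varpi(x')+\beta t^2|^2}.$$

With $I_n=\int\Delta^{-n}d\mu$, one has $\Phi(-v+e)=x_--I_3e^2-I_4e^3+O(e^4)$. The two small roots $e,\bar e$ of $\Phi(-v+e)=x$ have a sum and a product analytic in $x$. To first order these equal $I_4(x-x_-)/I_3^2$ and $(x-x_-)/I_3$. Substituting in $|\varpi(x)+\beta t^2|^2=(\Delta-e)(\Delta-\bar e)$ gives the formulas. The covariance is positive because both functions increase strictly with $t^2$. ∎

For the potential $M^2/2+a_4M^4/4$ with $a_4>-1/12$, the assumption holds for every $\beta$, because $\mu$ has square-root edges. At $a_4=-1/12$ the density is $(8-t^2)^{3/2}/24\pi$, and the assumption reads $\beta<1/\sqrt{24}$. So the theory is massive throughout the region where [1] finds a three-dimensional background. This includes the part where $u=a_4+2\beta^2\le0$.

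## 5. Conclusion and outlook

For a regular background of dimension $2<d<4$ and any $u>0$, the planar quartic theory has $\eta=0$, and its propagator has a convergent expansion in the momenta. Its mass cannot be tuned to zero. Neither the law $m_{\rm IR}\asymp(m-m_c)^{1/\theta}$ with $\theta>0$, nor a scaling propagator $G(p,p)\asymp p^{\eta-1}$ with $\eta<1$, can occur. The results have the following limits.

1. **Other transitions.** A bounded propagator does not exclude a singular free energy. We expect the transition found in [7] for $d=2$ to persist for $d=3$, but we have not proved this.
2. **Other interactions.** The bare action is quartic. Nothing is claimed about fixed points that can be reached only from other bare actions.
3. **Order of limits.** We send $N\to\infty$ before the momenta go to zero, so double-scaling windows are not probed. Uniqueness of the planar state is neither used nor proved.
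4. **Dimension four.** This case is covered by neither part (i) nor part (iii) of Theorem 3.

## Appendix A. The large-$N$ limit of the matrix integral

We prove Proposition 2. Constants depend only on $\Lambda$ and on the compact set of couplings, and we omit the index $N$ on $m$ and $u$.

**Operator norm.** The eigenvalues $x_i$ of $M$ have a density proportional to

$$\prod_{i<j}(x_i-x_j)^2\prod_ie^{-Nux_i^4/4}\int_{U(N)}e^{-N\operatorname{Tr}[(P_N+m/2)V\operatorname{diag}(x_i^2)V^*]}dV.$$

The logarithm of the last factor is $CN$-Lipschitz in each $x_i^2$. We have $|x-x_j|\le(1+|x|)(1+|x_j|)$. By Jensen's inequality,

$$\frac12\int_{-1}^1\prod_{j\ge2}(t-x_j)^2dt\ge\prod_{j\ge2}\exp\int_{-1}^1\log|t-x_j|\,dt\ge C^{-N}\prod_{j\ge2}(1+|x_j|)^2.$$

So the conditional density of $x_1=x$, given the other eigenvalues, is at most $C^N(1+|x|)^{2N}e^{N(Cx^2-ux^4/4)}$. For a suitable $K\ge1$ and $|x|\ge K$, this is at most $e^{-Nux^4/8}$. Hence $\mathbb P(\|M\|>K)\to0$, and the moments of $\|M\|$ are bounded.

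**Schwinger–Dyson equations.** Let $\Sigma_Q$ be the left side of (3) minus its right side, computed with $N^{-1}\operatorname{Tr}$. Integration by parts gives

$$N^2\,\mathbb E[\Sigma_QF]=\mathbb E\sum_{i,j}Q_{ij}\frac{\partial F}{\partial M_{ij}}$$

for every polynomial $F$ in the entries. For $F=\overline{\Sigma_Q}$, the sum on the right is a fixed polynomial in normalized traces of words. Thus $\mathbb E|\Sigma_Q|^2=O(N^{-2})$ for each $Q$.

**Symmetry of the spectrum.** We adapt Hubbard's convexity argument for one-dimensional gases [14]. Write $x_i=\epsilon_ie^{v_i}$ with $\epsilon_i=\pm1$. Given the $v_i$, only the Vandermonde factor depends on the signs. Their law is proportional to

$$\exp\Big[-\sum_{i<j}\epsilon_i\epsilon_j\,\mathsf j(|v_i-v_j|)\Big],\qquad\mathsf j(v):=\log\coth\frac v2=\int_0^\infty(\ell-v)_+\,\mathsf j''(\ell)\,d\ell,$$

and $\mathsf j''>0$. Let $n_\epsilon(y,\ell)$ be the sum of the $\epsilon_i$ with $v_i\in[y,y+\ell]$. Let $n_*$ be the same quantity for signs that alternate in the order of the $v_i$. Then $n_*^2\le1$, and $n_*^2\le n_\epsilon^2$ by parity.

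Since $\int n_\epsilon^2\,dy=\sum_{i,j}\epsilon_i\epsilon_j(\ell-|v_i-v_j|)_+$, the law of the signs is proportional to $e^{-\mathcal E(\epsilon)}$, where

$$\mathcal E(\epsilon)=\frac12\iint\mathsf j''(\ell)\,\big(n_\epsilon^2-n_*^2\big)\,dy\,d\ell.$$

The integrand is non-negative, and $\mathcal E=0$ for alternating signs. Hence $\mathbb P(\mathcal E>N^{3/2})\le2^Ne^{-N^{3/2}}$.

When $\mathcal E\le N^{3/2}$, the functions $n_\epsilon/N$ tend to $0$ in $L^2_{\rm loc}(\mathbb R\times(0,\infty))$. Any limiting spectral law then gives equal mass to $[e^y,e^{y+\ell}]$ and to its mirror image, for almost every $(y,\ell)$. It is therefore symmetric.

**End of the proof.** Let $\Omega_N$ be the event that $\|M\|\le K$, that $\mathcal E\le N^{3/2}$, and that $|\Sigma_Q|\le N^{-1/2}$ for all words of length at most $l_N$. If $l_N\to\infty$ slowly enough, $\mathbb P(\Omega_N)\to1$. For $M_N\in\Omega_N$, a diagonal extraction makes the couplings and all joint moments converge. The Gelfand–Naimark–Segal construction turns the limit into a planar state. ∎
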